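# Robust Discrimination Meets Isoperimetry: When Does a Good Likelihood Make a Good Proxy Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sehwag et al. (2022) rank generative models for robust training by ARC, the area under the curve of robust real-versus-synthetic discrimination accuracy. Many generative models, however, are trained for likelihood. We determine exactly when likelihood controls ARC linearly. For every generator $Q$, in every norm and dimension, the best constant $C$ in $\mathsf{ARC}(P,Q)\le C\cdot \mathrm{KL}(P\|Q)$ equals $1/(4\psi)$, where $\psi$ is the Cheeger constant of $Q$. This characterizes Cheeger's isoperimetric inequality by an entropy inequality, with no curvature assumption and no loss in the constant. Next we find the exact worst-case ARC at every value of the KL divergence for Gaussian generators, and show that KL is the smallest $f$-divergence that satisfies our inequality. Finally, we prove that $\sqrt{\mathsf{ARC}}$ is a metric whose class-conditional version sharply bounds the transfer of average robustness.

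## 1 Introduction

Synthetic data is now a standard ingredient of adversarial training (Gowal et al., 2021; Sehwag et al., 2022; Wang et al., 2023). To choose a generator, Sehwag et al. train discriminators to separate real from synthetic samples under adversarial perturbation, and integrate their advantage over all perturbation budgets. The resulting score, ARC, correctly ranked seven generators by their usefulness in robust training.

Their theory bounds both ARC and the change in a classifier's average robustness from above by the conditional Wasserstein distance. Two upper bounds by the same quantity do not relate the two to each other. They also leave open how ARC responds to the objective a generator is trained on. This matters for diffusion models, whose suitably weighted loss bounds the KL divergence from the data to the model (Song et al., 2021).

*Q.1 For which generators is ARC at most a constant times the KL divergence?* The Wasserstein distance never obeys such a bound, since a reweighting of size $\delta$ changes it by order $\delta$ at a KL cost of order $\delta^2$. We prove that ARC obeys it exactly when the generator satisfies Cheeger's inequality, and that the two optimal constants determine each other.

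*Q.2 Can a nonlinear bound, or another objective, do better?* For Lipschitz generators with Gaussian latent noise we find the optimal bound at every KL value. We also show that any $f$-divergence which can replace KL in our linear inequality is at least KL.

*Q.3 Does a small ARC guarantee that robustness transfers?* It does when ARC is computed class by class. The guarantee involves square roots, which cannot be removed.

**Contributions.**

- We prove the identity $\sup_P \mathsf{ARC}(P,Q)/\mathrm{KL}(P\|Q)=1/(4\psi(Q))$ (Theorem 1).
- We determine the exact, dimension-free ARC–KL curve of Gaussian generators and the data distributions that attain it (Theorem 2).
- We characterize KL as the smallest $f$-divergence that controls ARC in this way (Theorem 3).
- We give a sharp transfer bound in terms of ARC (Theorem 4), and a $1/n$ rate in ARC for maximum-likelihood selection (Corollary 5).

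## 2 Controlling robust discrimination with likelihood

We first characterize the generators for which likelihood controls ARC. We then optimize the bound and the objective, and finally connect ARC to the robustness of classifiers.

**Notation.** The input space is $\mathbb R^N$ with the distance $d$ of an arbitrary norm. We write $P$ for a real and $Q$ for a proxy distribution on inputs, and $D,\tilde D$ for labeled distributions. For a set $S$, let $S^t=\{x:d(x,S)\le t\}$. Logarithms are natural, $\mathrm{kl}(p\|q)$ is the KL divergence between Bernoulli laws, and $W_1$ is the 1-Wasserstein distance. The standard normal density and distribution function are $\varphi$ and $\Phi$. A *two-level reweighting* of $Q$ along $S$ is a distribution $p\,Q(\cdot\mid S)+(1-p)\,Q(\cdot\mid S^c)$.

### 2.1 Understanding which generators turn likelihood into ARC

**Definition 1 (ARC; Sehwag et al., 2022).** For a Borel discriminator $\sigma:\mathbb R^N\to\{0,1\}$ and closed balls $B_\epsilon(x)$, let

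$$\mathsf{Racc}_\epsilon(\sigma)=\tfrac12 P\{x:\sigma\equiv1\text{ on }B_\epsilon(x)\}+\tfrac12 Q\{x:\sigma\equiv0\text{ on }B_\epsilon(x)\}.$$

Put $\mathsf{Racc}^*_\epsilon=\sup_\sigma\mathsf{Racc}_\epsilon(\sigma)$ and $\mathsf{ARC}(P,Q)=\int_0^\infty(\mathsf{Racc}^*_\epsilon-\frac12)\,d\epsilon$.

**Definition 2 (Cheeger constant).** Let $Q^+(S)=\liminf_{t\downarrow0}(Q(S^t)-Q(S))/t$. Then

$$\psi(Q)=\inf\left\{\frac{Q^+(S)}{Q(S)(1-Q(S))}: S\text{ closed},\ 0<Q(S)<1\right\}.$$

A small value of $\psi$ means that the generator has a bottleneck. Our main theorem says that bottlenecks are the only obstruction to a linear bound.

**Theorem 1 (ARC–entropy inequality).** *For every distribution $Q$ that is not a point mass,*

$$\sup_{P:\ 0<\mathrm{KL}(P\|Q)<\infty}\ \frac{\mathsf{ARC}(P,Q)}{\mathrm{KL}(P\|Q)}=\frac1{4\,\psi(Q)},$$

*where $1/0=\infty$.*

The theorem assumes no regularity of the real data. As an example, for isotropic log-concave $Q$ in the $\ell_2$ threat model with $N\ge2$, the bound $\psi\ge c/\sqrt{\log N}$ of Klartag (2023) gives $\mathsf{ARC}\le C\sqrt{\log N}\cdot\mathrm{KL}$. A dimension-free bound on this class is equivalent to the isoperimetric statement proposed by Kannan, Lovász and Simonovits (1995).

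**Why one budget at a time is not enough.** One could bound $\mathsf{Racc}^*_\epsilon$ in terms of KL for each $\epsilon$ and then integrate. For the logistic distribution, which has $\psi=1$, even the best possible bounds of this kind have an infinite integral (Appendix A.7). The content of Theorem 1 is that one data distribution cannot be nearly worst at many scales at once.

### 2.2 How large can ARC be? The exact curve for Gaussian latent noise

Let $\theta(x)=\log(\Phi(x)/\Phi(-x))$. For $a<0$, the tangent to $\theta$ at $a$ meets the graph of $\theta$ at exactly one point $b=b(a)>a$. Define

$$\kappa(a)=\mathrm{kl}\big(\Phi(b)\,\|\,\Phi(a)\big),\qquad \alpha(a)=\int_a^b\big(\Phi(b)-\Phi(s)\big)\,ds .$$

**Theorem 2 (Sharp Gaussian curve).** *The rule $\Omega(\kappa(a))=\alpha(a)$ defines a concave function on $(0,\infty)$. Let $Q$ be the law of $G(Z)$, where $Z$ is a standard Gaussian vector and $G$ has Lipschitz constant $L>0$ from $\ell_2$ to $d$. Then, for every $\kappa>0$,*

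$$\sup_{P:\ \mathrm{KL}(P\|Q)\le\kappa}\mathsf{ARC}(P,Q)\le \frac L4\,\Omega(\kappa).$$

*If $G$ is affine, equality is attained by a two-level reweighting along a half-space. Moreover, $\Omega(\kappa)\le\min\{\sqrt{\pi/8}\,\kappa,\sqrt{2\kappa}\}$, and the ratio of the two sides tends to 1 both as $\kappa\to0$ and as $\kappa\to\infty$.*

The theorem gives the exact answer for every Gaussian distribution in every threat model. Table 1 compares it with the bounds that classical inequalities give.

**Table 1: Bounds on $4\,\mathsf{ARC}$** for $Q=N(0,I)$ in $\ell_2$, when $\mathrm{KL}(P\|Q)\le\kappa$.

| Method | Bound |
|---|---|
| Sehwag et al. (2022) with Talagrand (1996) | $\sqrt{2\kappa}$ |
| Pinsker and Talagrand at each budget | $\int_0^\infty\min\{\sqrt{\kappa/2},\,2\kappa/t^2\}\,dt=2^{5/4}\kappa^{3/4}$ |
| Theorem 1 | $\sqrt{\pi/8}\,\kappa$ |
| Theorem 2 | $\Omega(\kappa)$, attained |

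### 2.3 Which objective to choose? KL is the smallest that works

For convex $f$ with $f(1)=0$ and for $P\ll Q$, let $D_f(P\|Q)=\mathbb E_Q f(dP/dQ)$, where $f(0)$ is the limit from the right.

**Theorem 3 (Minimality of KL).** *The inequality $4\psi(Q)\,\mathsf{ARC}(P,Q)\le D_f(P\|Q)$ holds for all $P\ll Q$, with $Q$ not a point mass, if and only if $D_f(P\|Q)\ge\mathrm{KL}(P\|Q)$ for all $P\ll Q$.*

In particular, no multiple of the Jensen–Shannon, Hellinger, total variation or reverse KL divergence can replace KL. Each of them stays bounded on Bernoulli laws with $p=1/2$ and $q\to0$, whereas KL does not.

### 2.4 Bringing it all together: from likelihood to transfer of robustness

Let $D$ and $\tilde D$ have the same distribution on a finite label set, and finite first moments. Following Sehwag et al., let

$$\mathsf{Rob}(h,D)=\mathbb E_{(x,y)\gets D}\,d(x,\{h\ne y\}),\qquad \mathsf{cwd}=\mathbb E_y\, W_1(D\mid y,\tilde D\mid y).$$

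ARC ignores labels, so it cannot detect a swap of two equally likely classes. We therefore use

$$\mathsf{cARC}=\mathbb E_y\,\mathsf{ARC}(D\mid y,\tilde D\mid y).$$

**Theorem 4 (Transfer of robustness).**

1. *$\sqrt{\mathsf{ARC}}$ is a metric on distributions with finite first moment.*
2. *Every non-constant classifier $h$ satisfies*
$$\Big|\sqrt{\mathsf{Rob}(h,D)}-\sqrt{\mathsf{Rob}(h,\tilde D)}\Big|\le2\sqrt{\mathsf{cARC}}.$$
3. *If $\psi(\tilde D\mid y)\ge\psi_0>0$ for every label $y$, then $4\,\mathsf{cARC}\le \mathrm{KL}(D\|\tilde D)/\psi_0$ and*
$$4\,\mathsf{cARC}\le\mathsf{cwd}\le4\,\mathsf{cARC}+8\sqrt{\mathsf{cARC}\cdot\log 2/\psi_0}.$$

Parts 1 and 2 are tight (Appendix A.7). The lower bound on $\mathsf{cwd}$ is due to Sehwag et al., who proved equality for concentric spheres. Part 3 shows that it is asymptotically an equality whenever $\mathsf{cwd}\gg1/\psi_0$.

**Corollary 5 (Selecting a proxy by likelihood).** *Suppose $P$ is one of $m$ candidate distributions, each with Cheeger constant at least $\psi_0>0$. Let $\hat Q$ be a candidate that maximizes the likelihood of $n$ independent samples from $P$. With probability at least $1-\delta$,*

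$$\mathsf{ARC}(P,\hat Q)\le\frac{\log(m/\delta)}{\psi_0\,n}.$$

By contrast, the two candidates $N(0,1)$ and $N(n^{-1/2},1)$ already force a Wasserstein error of order $n^{-1/2}$.

## 3 Related work

**Synthetic data in robust training.** ARC and the conditional Wasserstein bound come from Sehwag et al. (2022). Xing et al. (2022) give a statistical analysis of how the quality of generated data affects adversarial training. Fawzi et al. (2018) apply Gaussian isoperimetry through a Lipschitz generator to limit the robustness of classifiers, and we use the same device in Theorem 2.

**Robust discrimination and optimal transport.** At a fixed budget, optimal robust accuracy is described by the transport problem of Strassen (1965), as shown by Bhagoji et al. (2019) and Pydi and Jog (2020). Yu (2019) studies this problem for product measures. Our results concern its integral over all budgets.

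**Transport–entropy inequalities.** Talagrand (1996) proved $W_2^2\le2\,\mathrm{KL}$ for the standard Gaussian. Bobkov, Gentil and Ledoux (2001) showed that a quadratic-linear transport inequality is equivalent, up to constants, to the Poincaré inequality. Cordero-Erausquin (2017) obtains remainder terms from the Cheeger constant, and Milman (2012) relates isoperimetric and transport inequalities under curvature assumptions.

A Poincaré inequality does not suffice for Theorem 1. The density proportional to $|x|^{1/2}$ on $[-1,1]$ satisfies one, because its reciprocal is integrable, but it has $\psi=0$. We know of no earlier transport–entropy inequality whose best constant recovers the Cheeger constant of an arbitrary distribution.

**Comparison with Harremoës and Vajda (2011).** They reduce inequalities between two $f$-divergences to two-point distributions, and we borrow this idea. ARC is not an $f$-divergence, since it depends on the geometry. Our observation is that the reduction still applies, at all budgets simultaneously, when enlargements of sets have a concave lower bound. The representation of KL as an integral of $E_\gamma$ divergences (Sason and Verdú, 2016) is also a close relative of our argument.

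## 4 Discussion and Broader Outlook

Our results place ARC between likelihood and the transfer of robustness, with sharp constants on both sides. They have three limitations.

First, they concern population quantities. Our upper bounds on ARC cover every trained discriminator, but Theorem 4 needs the optimal one, so a measured ARC is not a certificate. Second, image models may have a large KL divergence and a small Cheeger constant, and we do not claim to predict the values measured by Sehwag et al. Third, Theorem 3 is a worst-case statement over the data. When the data is also isoperimetric, the Bhattacharyya distance suffices (Appendix A.6).

## 5 Reproducibility

This work has no experiments. Appendix A contains all proofs and states the published results they use.

## A Theoretical results

We begin with two known facts, then prove the results in order, and end with tightness.

### A.1 Preliminaries

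Define

$$T_t(P,Q)=\sup_{S\text{ closed}}\big[P(S)-Q(S^t)\big],\qquad A(P,Q)=\int_0^\infty T_t(P,Q)\,dt.$$

The function $t\mapsto T_t$ is nonnegative and nonincreasing. Every coupling of $P$ and $Q$ satisfies $T_t\le\Pr[d(x,x')>t]$, so $A\le W_1$.

**Lemma 6 (Bhagoji et al., 2019; Pydi and Jog, 2020).** *We have $2\,\mathsf{Racc}^*_\epsilon-1=T_{2\epsilon}$. Hence $T_t$ is symmetric in $P$ and $Q$, and $A=4\,\mathsf{ARC}$.*

*Proof.* For closed $S$, the indicator of $S^\epsilon$ is robustly 1 on $S$ and robustly 0 outside $S^{2\epsilon}$. This proves "$\ge$".

Conversely, let $U$ and $V$ be the sets on which $\sigma$ is robustly 1 and robustly 0. They are co-analytic, hence universally measurable. If $S\subseteq U$ is compact, then $S^{2\epsilon}\cap V=\emptyset$, because two $\epsilon$-balls with centers within $2\epsilon$ share a midpoint. Thus $P(S)+Q(V)-1\le T_{2\epsilon}$. Inner regularity lets us replace $S$ by $U$. ∎

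Let

$$R_t(q)=\frac{qe^t}{1-q+qe^t}.$$

This map adds $t$ to the log-odds $\operatorname{logit}q=\log\frac q{1-q}$. For $t\ge0$ it is concave on $[0,1]$, and $R_t(q)\ge q$.

**Lemma 7 (cf. Bobkov and Houdré, 1997).** *For $c>0$ the following are equivalent.*

1. *$\psi(Q)\ge c$.*
2. *For every closed $S$, the function $m(t)=Q(S^t)$ satisfies $m'\ge c\,m(1-m)$ at every $t>0$ where it is differentiable.*
3. *$Q(S^t)\ge R_{ct}(Q(S))$ for all closed $S$ and all $t\ge0$.*

*Proof.* Since $(S^t)^s\subseteq S^{t+s}$, we have $m'(t)\ge Q^+(S^t)$. So 1 implies 2.

Assume 2. Statement 3 is trivial if $m(0)=0$ or $m(t)=1$. Otherwise $\operatorname{logit}m$ is finite and nondecreasing on $[0,t]$, with derivative at least $c$ almost everywhere. It therefore increases by at least $ct$, which is 3.

Finally, 3 implies 1 because the derivative of $R_{ct}(q)$ at $t=0$ is $c\,q(1-q)$. ∎

### A.2 Proof of Theorem 1

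*Sketch of the proof.* Under Cheeger's inequality, the log-odds of a set grow at least linearly as the set is enlarged. For one fixed set, the area under the resulting bound is exactly a binary KL divergence. The difficulty is that the discriminator may use a different set at each budget. We handle this by writing $(P,Q)$ as a mixture of two-point pairs. Each pair has only one useful set, and the mixture preserves KL exactly. For the converse, we slightly reweight $Q$ along a bottleneck.

*Full proof.* We start with the computation for one set.

**Lemma 8.** *For $0<q<1$ and $q\le p\le1$,*

$$\int_0^\infty\big(p-R_t(q)\big)_+\,dt=\mathrm{kl}(p\|q).$$

*Proof.* Let $p<1$. The integrand is positive exactly for $t<t_*=\operatorname{logit}p-\operatorname{logit}q$. We have $R_t(q)=\frac{d}{dt}\log(1-q+qe^t)$ and $1-q+qe^{t_*}=\frac{1-q}{1-p}$. So the integral equals

$$p\,t_*-\log\frac{1-q}{1-p}=\mathrm{kl}(p\|q).$$

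The case $p=1$ follows by monotone convergence. ∎

The next lemma treats all sets at once. Its mixing measure is the classical one used in the Skorokhod embedding.

**Lemma 9.** *Let $P\ll Q$. There is a random pair $(p,q)$, with $0<q<1$ and $q\le p\le1$, that has the following properties.*

*(a) For every convex $f$ with $f(1)=0$, we have $D_f(P\|Q)=\mathbb E\,d_f(p\|q)$, where*

$$d_f(p\|q)=q\,f\Big(\frac pq\Big)+(1-q)\,f\Big(\frac{1-p}{1-q}\Big).$$

*(b) For every Borel set $S$ and every concave $\Psi:[0,1]\to[0,1]$ with $\Psi(s)\ge s$,*

$$P(S)-\Psi(Q(S))\le\mathbb E\,\big(p-\Psi(q)\big)_+ .$$

*Proof.* If $P=Q$, take $p=q=\frac12$. Otherwise let $r$ be a finite nonnegative version of $dP/dQ$, and put

$$\tau=\mathbb E_Q(r-1)_+=\mathbb E_Q(1-r)_+>0.$$

Define a measure $M$ on pairs $(x,x')$ as the sum of two parts.

- On $\{r>1\}\times\{r<1\}$, it has density $(r(x)-r(x'))/\tau$ with respect to $Q\otimes Q$. Here set $q=\frac{1-r(x')}{r(x)-r(x')}$ and $p=q\,r(x)$.
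- On the diagonal, it is the image of $Q$ restricted to $\{r=1\}$ under $x\mapsto(x,x)$. Here set $p=q=\frac12$.

In both cases $p=q\,r(x)$ and $1-p=(1-q)\,r(x')$, so $q\le p\le1$. For every measurable $g\ge0$,

$$\int\big[q\,g(x)+(1-q)\,g(x')\big]\,dM=\mathbb E_Q\,g. \tag{1}$$

Indeed, on the first part the integrand with respect to $Q\otimes Q$ is

$$\frac{(1-r(x'))\,g(x)+(r(x)-1)\,g(x')}{\tau},$$

which integrates to $\int_{\{r\ne1\}}g\,dQ$. The diagonal contributes $\int_{\{r=1\}}g\,dQ$.

Taking $g=1$ shows that $M$ is a probability measure. For (a), subtract a supporting line of $f$ at 1. This changes neither side and makes $f\ge0$. Then take $g=f(r)$.

For (b), put

$$q_S=q\mathbf 1_S(x)+(1-q)\mathbf 1_S(x'),\qquad p_S=p\mathbf 1_S(x)+(1-p)\mathbf 1_S(x').$$

Equation (1) with $g=\mathbf 1_S$ and $g=r\mathbf 1_S$ gives $Q(S)=\mathbb E\,q_S$ and $P(S)=\mathbb E\,p_S$. By Jensen's inequality,

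$$P(S)-\Psi(Q(S))\le\mathbb E\,[\,p_S-\Psi(q_S)\,].$$

The pair $(p_S,q_S)$ is one of $(0,0)$, $(1,1)$, $(1-p,1-q)$ and $(p,q)$. In the first three cases $p_S\le q_S\le\Psi(q_S)$. Hence $p_S-\Psi(q_S)\le(p-\Psi(q))_+$ in every case. ∎

**Upper bound.** Let $0<c\le\psi(Q)$ and $\mathrm{KL}(P\|Q)<\infty$. Lemma 7 and Lemma 9(b), with $\Psi=R_{ct}$, give

$$T_t(P,Q)\le\mathbb E\,\big(p-R_{ct}(q)\big)_+ .$$

The law of $(p,q)$ does not depend on $t$. Tonelli's theorem, Lemma 8 and Lemma 9(a) now yield

$$A(P,Q)\le\frac1c\,\mathbb E\,\mathrm{kl}(p\|q)=\frac1c\,\mathrm{KL}(P\|Q).$$

**Lower bound.** Suppose $A(P,Q)\le C\cdot\mathrm{KL}(P\|Q)$ for all $P$, where $0<C<\infty$. We verify statement 2 of Lemma 7 with $c=1/C$.

Fix a closed set $S_0$ and let $m(t)=Q(S_0^t)$. Let $t_0>0$ be a point of differentiability, and put $S=S_0^{t_0}$ and $q=m(t_0)$. We may assume $0<q<1$, since otherwise there is nothing to prove. For any $\beta>m'(t_0)$ and all small $t$,

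$$Q(S^t)\le m(t_0+t)\le q+\beta t.$$

Let $P_\delta$ be the two-level reweighting along $S$ with $P_\delta(S)=q+\delta$. For small $\delta>0$,

$$A(P_\delta,Q)\ge\int_0^{\delta/\beta}(\delta-\beta t)\,dt=\frac{\delta^2}{2\beta},\qquad \mathrm{KL}(P_\delta\|Q)=\frac{\delta^2}{2q(1-q)}+O(\delta^3).$$

Letting $\delta\to0$ gives $\beta\ge q(1-q)/C$. Letting $\beta\downarrow m'(t_0)$ then gives statement 2, so $\psi(Q)\ge1/C$.

The best constant for $A$ is therefore $1/\psi(Q)$. Since $A=4\,\mathsf{ARC}$, the theorem follows. ∎

### A.3 Proof of Theorem 2

We use two published results.

- **Gaussian isoperimetry** (Sudakov and Tsirelson, 1974; Borell, 1975). The standard Gaussian measure $\gamma$ satisfies $\gamma(E^s)\ge\Phi(\Phi^{-1}(\gamma(E))+s)$ for Euclidean enlargements of Borel sets $E$.
- **Convexity of the hazard rate** (Sampford, 1953). The function $\rho(x)=\varphi(x)/\Phi(-x)$ is strictly convex on $\mathbb R$.

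Since $\theta'(x)=\rho(x)+\rho(-x)$, the function $\theta'$ is even and strictly convex. So it increases strictly on $[0,\infty)$, from $\theta'(0)=\sqrt{8/\pi}$ to infinity.

Fix $a<0$, and put $\lambda=\theta'(a)$ and $H(x)=\theta(x)-\lambda x$. Then $H$ strictly increases on $(-\infty,a]$, strictly decreases on $[a,-a]$, and strictly increases to infinity afterwards. There is thus a unique $b>a$ with $H(b)=H(a)$, and it satisfies $b>-a$. This is $b(a)$.

For real $u$ and $v\in[u,\infty]$, define

$$I(u,v)=\int_u^v\big(\Phi(v)-\Phi(s)\big)\,ds,\qquad F(u,v)=\lambda I(u,v)-\mathrm{kl}\big(\Phi(v)\|\Phi(u)\big).$$

**Lemma 10.** *We have $F(a,b)>0$, and $F(u,v)\le F(a,b)=\lambda\alpha(a)-\kappa(a)$ for all $u\le v$.*

*Proof.* By continuity we may assume $v<\infty$. Substituting $t=\theta(s)-\theta(u)$ in Lemma 8 gives

$$\mathrm{kl}\big(\Phi(v)\|\Phi(u)\big)=\int_u^v\big(\Phi(v)-\Phi(s)\big)\,\theta'(s)\,ds. \tag{2}$$

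Therefore

$$\partial_uF=\big(\Phi(v)-\Phi(u)\big)H'(u),\qquad \partial_vF=\varphi(v)\big(H(u)-H(v)\big).$$

By the first formula, $u\mapsto F(u,v)$ rises and falls with $H$ on $(-\infty,v]$, and it ends at $F(v,v)=0$. So $F(u,v)\le0$ if $v\le a$, and $F(u,v)\le\max\{0,F(a,v)\}$ if $v>a$.

By the second formula, $v\mapsto F(a,v)$ starts at 0, strictly increases on $[a,b]$, and decreases afterwards. ∎

**Upper bound.** The Euclidean $(t/L)$-enlargement of $G^{-1}(S)$ lies in $G^{-1}(S^t)$. Hence

$$Q(S^t)\ge\Psi_t(Q(S)),\qquad\text{where }\Psi_t(q)=\Phi\big(\Phi^{-1}(q)+t/L\big).$$

The function $\Psi_t$ is concave, because its derivative $\exp\big(-\frac tL\Phi^{-1}(q)-\frac{t^2}{2L^2}\big)$ is nonincreasing in $q$.

Let $\mathrm{KL}(P\|Q)<\infty$. Apply Lemma 9, and write $u=\Phi^{-1}(q)$ and $v=\Phi^{-1}(p)$. Integrating part (b) over $t$ gives $A(P,Q)\le L\,\mathbb E\,I(u,v)$. Lemma 10 and part (a) then give

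$$\frac{A(P,Q)}L\le\alpha(a)+\frac{\mathrm{KL}(P\|Q)-\kappa(a)}{\theta'(a)}. \tag{3}$$

In particular, $A\le L\alpha(a)$ whenever $\mathrm{KL}\le\kappa(a)$.

**Equality.** Let $G$ be affine. Its linear part has operator norm $L$. So there is a linear functional $\ell$ of dual norm 1 such that $\ell(G(Z))$ has law $N(c,L^2)$ for some $c$.

The half-space $S=\{\ell\le c+La\}$ has $Q(S)=\Phi(a)$ and $Q(S^t)\le\Phi(a+t/L)$. The two-level reweighting with $P(S)=\Phi(b)$ has $\mathrm{KL}(P\|Q)=\kappa(a)$, and

$$A(P,Q)\ge\int_0^\infty\big(\Phi(b)-\Phi(a+t/L)\big)_+dt=L\alpha(a).$$

**The function $\Omega$.** Since $H'(b)>0$, the implicit function theorem shows that $b(a)$ is continuous. Since $b>-a$,

$$\kappa(a)\ge\mathrm{kl}\big(\Phi(-a)\|\Phi(a)\big), \tag{4}$$

so $\kappa(a)\to\infty$ as $a\to-\infty$.

We claim that $b(a)\to0$ as $a\uparrow0$. Otherwise $b(a)\ge\eta>0$ along a sequence, and then $H(\eta)\le H(a)$ along it. In the limit this gives $\theta(\eta)\le\theta'(0)\eta$, which contradicts the strict increase of $\theta'$. Hence $\kappa(a)\to0$, and $\kappa(a)$ takes every positive value.

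We have shown that $\alpha(a)$ is the maximum of $A(P,N(0,1))$ subject to $\mathrm{KL}\le\kappa(a)$. So $\Omega$ is well defined. By (3), it is a minimum of affine functions and is therefore concave.

**Small $\kappa$.** Equation (2) and $F(a,b)>0$ give

$$\frac{\kappa(a)}{\theta'(a)}\le\alpha(a)\le\frac{\kappa(a)}{\theta'(0)}.$$

By (4), $\kappa(a)\to0$ forces $a\to0$. So $\Omega(\kappa)\le\sqrt{\pi/8}\,\kappa$, with ratio tending to 1 as $\kappa\to0$.

**Large $\kappa$.** The bound $A\le W_1\le W_2$ and Talagrand's inequality give $\Omega(\kappa)\le\sqrt{2\kappa}$. Now condition $N(0,1)$ on $(-\infty,u]$ and let $u\to-\infty$. This has $\mathrm{KL}=-\log\Phi(u)\sim u^2/2$ and

$$A\ge\int_u^\infty(1-\Phi(s))\,ds\ge|u|.$$

So $\Omega(\kappa)\sim\sqrt{2\kappa}$. ∎

### A.4 Proof of Theorem 3

Sufficiency follows from Theorem 1. For necessity, let $Q$ be the logistic law on $\mathbb R$, with distribution function $1/(1+e^{-x})$. A half-line $S$ of mass $q$ has $Q(S^t)=R_t(q)$. For a symmetric log-concave law on the line, half-lines minimize $Q(S^t)$ among Borel sets of given mass (Bobkov, 1996). Lemma 7 thus gives $\psi(Q)=1$.

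Let $P$ be the two-level reweighting along $S$ with $P(S)=p\ge q$. By the hypothesis and Lemma 8,

$$d_f(p\|q)=D_f(P\|Q)\ge A(P,Q)\ge\int_0^\infty\big(p-R_t(q)\big)_+dt=\mathrm{kl}(p\|q).$$

This holds whenever $0<q<1$ and $q\le p\le1$. Lemma 9(a) extends it to every absolutely continuous pair. ∎

### A.5 Proof of Theorem 4

Parts 1 and 2 use the identity

$$\inf_{0<\lambda<1}\Big(\frac x\lambda+\frac y{1-\lambda}\Big)=(\sqrt x+\sqrt y)^2\qquad(x,y\ge0). \tag{5}$$

The resulting inequalities between areas are of complemented Brunn–Minkowski type (Milman and Rotem, 2014). We prove them directly.

**Part 1.** The inclusion $(S^s)^t\subseteq S^{s+t}$ gives

$$T_{s+t}(P,Q)\le T_s(P,P')+T_t(P',Q).$$

Put $s=\lambda w$ and $t=(1-\lambda)w$, and integrate over $w>0$:

$$A(P,Q)\le\frac{A(P,P')}\lambda+\frac{A(P',Q)}{1-\lambda}.$$

By (5), $\sqrt A$ satisfies the triangle inequality. It is symmetric by Lemma 6, and finite because $A\le W_1$. If $A=0$, then $T_t=0$ for all $t>0$. Letting $t\downarrow0$ and using symmetry shows that $P$ and $Q$ agree on closed sets, so $P=Q$.

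**Part 2.** Let $u\ge0$ be 1-Lipschitz. The $\lambda w$-enlargement of $\{u\ge w\}$ lies in $\{u\ge(1-\lambda)w\}$. Hence

$$P(u\ge w)\le T_{\lambda w}(P,Q)+Q\big(u\ge(1-\lambda)w\big).$$

Integrating over $w$ gives

$$\mathbb E_Pu\le\frac{A(P,Q)}\lambda+\frac{\mathbb E_Qu}{1-\lambda}. \tag{6}$$

Apply this to each class $y$, with $u=d(\cdot,\{h\ne y\})$ and a common $\lambda$. Averaging over $y$ and using (5) gives

$$\sqrt{\mathsf{Rob}(h,D)}\le\sqrt{4\,\mathsf{cARC}}+\sqrt{\mathsf{Rob}(h,\tilde D)}.$$

The other direction follows by symmetry.

**Part 3.** The label distributions agree, so $\mathrm{KL}(D\|\tilde D)$ is the average of the class-conditional divergences. Theorem 1 then gives the first claim. The lower bound on $\mathsf{cwd}$ is $A\le W_1$, applied to each class.

For the upper bound, fix a class with conditional laws $P$ and $Q$. Let $g$ be 1-Lipschitz with $Q$-median 0. Lemma 7, applied to $\{g\le0\}$ and to $\{g\ge0\}$, gives

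$$Q(\pm g>t)\le\frac1{1+e^{\psi_0t}},\qquad\text{so}\qquad\mathbb E_Q\,g_\pm\le k:=\frac{\log2}{\psi_0}.$$

By (5), (6) and symmetry, $\big|\sqrt{\mathbb E_Pg_\pm}-\sqrt{\mathbb E_Qg_\pm}\big|\le\sqrt A$. Therefore

$$\mathbb E_Pg_+-\mathbb E_Qg_+\le A+2\sqrt{Ak},\qquad \mathbb E_Qg_--\mathbb E_Pg_-\le2\sqrt{Ak},$$

where the second bound uses $x^2-y^2\le2x(x-y)$. Adding these and applying Kantorovich duality gives $W_1\le A+4\sqrt{Ak}$. Averaging over classes, with Jensen's inequality for the square root, completes the proof. ∎

### A.6 Proof of Corollary 5

If some candidates are point masses, the upper bound of Theorem 1 holds for them trivially. Let $f_P$ and $f_Q$ be the densities of $P$ and a candidate $Q$ with respect to a common measure. Their Bhattacharyya distance is

$$B(P,Q)=-\log\int\sqrt{f_Pf_Q}.$$

If $B<\infty$, let $P'$ have density $e^{B}\sqrt{f_Pf_Q}$. Then $\mathrm{KL}(P'\|P)+\mathrm{KL}(P'\|Q)=2B$. The inequality in Part 1 above, with $\lambda=\frac12$, and Theorem 1 give

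$$A(P,Q)\le2A(P',P)+2A(P',Q)\le\frac{4B}{\psi_0}.$$

Thus $\mathsf{ARC}(P,Q)\le B(P,Q)/\psi_0$.

The remaining step is standard (Barron and Cover, 1991). Apply Markov's inequality to $\prod_{i=1}^n\sqrt{f_Q(x_i)/f_P(x_i)}$. It shows that the likelihood of $Q$ is at least that of $P$ with probability at most $e^{-nB(P,Q)}$. A union bound gives $B(P,\hat Q)\le\log(m/\delta)/n$ with probability at least $1-\delta$. ∎

### A.7 Tightness

**Parts 1 and 2 of Theorem 4 hold with equality.** Let $U$ be uniform on $[0,1]$. For $a\in[0,1]$, let $P_a$ be the law of $(a-U)_+$. It has density 1 on $(0,a)$ and an atom at 0.

Fix $b<a$ and $0\le t\le a-b$. Coupling through $U$ gives $T_t(P_{b+t},P_b)=0$. Also, $P_a$ and $P_{b+t}$ are at total variation distance $a-b-t$. Hence $T_t(P_a,P_b)\le(a-b-t)_+$ for all $t\ge0$, and

$$A(P_a,P_b)\le\frac{(a-b)^2}2.$$

Give every point the label 1, and let $h(x)=\mathbf 1\{x>0\}$. The average robustness of $h$ on $P_a$ is $a^2/2$. Part 2 therefore gives $A(P_a,P_b)\ge(a-b)^2/2$, so it holds with equality.

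In particular, $\mathsf{ARC}(P_a,P_b)=(a-b)^2/8$. The triple $P_0,P_{1/2},P_1$ shows that no power of ARC greater than $1/2$ satisfies the triangle inequality.

**Bounds at separate budgets cannot give Theorem 1.** Let $Q$ be logistic and fix $\kappa>0$. For large $t$, put $p=\kappa/(2t)$ and choose a half-line $S$ with $R_{2t}(Q(S))=p$. Let $P$ be the two-level reweighting with $P(S)=p$. Lemma 8 gives $\mathrm{KL}(P\|Q)\le2tp=\kappa$, while

$$T_t(P,Q)\ge p-R_{-t}(p)=(1-o(1))\,\frac\kappa{2t}.$$

Consequently,

$$\int_0^\infty\sup_{\mathrm{KL}(P\|Q)\le\kappa}T_t(P,Q)\,dt=\infty .$$

With the supremum outside the integral, Theorem 1 bounds the same expression by $\kappa$.
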